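# Global Optimization under Cumulative Prospect Theory: An Approximation Scheme and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of finding a globally $\epsilon$-optimal portfolio under cumulative prospect theory (CPT) from finitely many bounded return scenarios. Let $k^{-1/2}$ be the size of the loss whose disutility is $\epsilon$. For a broad class of S-shaped utilities and inverse S-shaped weights, and for $d\gg k$ assets under convex constraints, we prove that $(d/k)^{\Theta(k)}$ convex subproblems are necessary and sufficient. For the model of Tversky and Kahneman, $k=\Theta(\epsilon^{-2/\alpha})$. The lower bound is unconditional and applies to the alternating direction method of multipliers (ADMM) with any restart rule. For long-only portfolios with no other constraint, we show that the problem is strongly NP-hard. Under the Satisfiability Hypothesis, no algorithm lowers the exponent $k$ to a smaller power of $k$, and under its randomized version this persists when the returns are randomly perturbed. Deciding whether the investor should take any risk at all is also NP-hard. Finally, we determine the exponent for power and exponential utilities without probability distortion.

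## 1 Introduction

Cumulative prospect theory (Tversky and Kahneman 1992) is the standard descriptive model of choice under risk. Outcomes are measured from a reference point $B$, losses count more than gains, sensitivity diminishes in both directions, and rare extreme events are overweighted. The original specification is

$$
U(z)=\begin{cases}-\mu(B-z)^\alpha,&z\le B,\\ (z-B)^\alpha,&z>B,\end{cases}\qquad
\omega_-(p)=\frac{p^\delta}{(p^\delta+(1-p)^\delta)^{1/\delta}},\qquad
\omega_+(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}},
\tag{1}
$$

with $\alpha=0.88$, $\mu=2.25$, $\delta=0.69$ and $\gamma=0.61$.

Let the rows of $R\in\mathbb R^{N\times d}$ be $N$ equally likely scenarios for the returns of $d$ assets. Write $y_{[i]}$ for the $i$th smallest entry of $y$, and put
$$a_i=\omega_-\!\left(\tfrac iN\right)-\omega_-\!\left(\tfrac{i-1}N\right),\qquad b_i=\omega_+\!\left(1-\tfrac{i-1}N\right)-\omega_+\!\left(1-\tfrac iN\right).$$
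An investor with feasible set $\mathcal X$ solves

$$
V^*=\max_{x\in\mathcal X}V(Rx),\qquad V(y)=\sum_{i:\,y_{[i]}\le B}a_iU(y_{[i]})+\sum_{i:\,y_{[i]}>B}b_iU(y_{[i]}).
\tag{2}
$$

A feasible portfolio is *$\epsilon$-optimal* if its value is at least $V^*-\epsilon$.

Problem (2) is nonconvex and nonsmooth. Cui et al. (2022) developed an ADMM for it and gave conditions under which its accumulation points are stationary. Their experiments show that such a method can stop far from the optimum. On one instance with 48 assets and 200 scenarios, the ADMM reaches utility $4.616\times10^{-3}$, while another local method reaches $6.028\times10^{-3}$ (their Table 4). The predictions of CPT concern the global maximizer. We therefore ask what a global guarantee costs, and which features of CPT are responsible for the cost.

### 1.1 Related Work

Analytical solutions require special markets, such as normal returns or a single risky asset (Barberis and Huang 2008, He and Zhou 2011). For scenario data there are metaheuristics (Barro et al. 2020), the three local methods of Luxenberg et al. (2024), and the ADMM of Cui et al. (2022). Jin et al. (2025) give asymptotically convergent upper and lower bounds for rank-dependent models with inverse S-shaped weights. Benati and Rizzi (2007) prove NP-hardness for portfolio selection with Value at Risk, whose weighting function is discontinuous. We know of no earlier hardness result or polynomial-time approximation scheme for (2) with the preferences (1).

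Our algorithm uses Maurey's sampling argument (Pisier 1981), which Lipton et al. (2003) applied to games. Solving one convex program for each sparse sample is an idea of Barman (2015). The closest result is that of Cheng et al. (2015). They maximize a Lipschitz, noise-stable function of $Rx$ over the simplex with exponent $O(\epsilon^{-2}\log(1/\epsilon))$, and they exclude a fully polynomial scheme for a particular function of that kind. The objective given by (1) has neither property. Mirrokni et al. (2017) show that the sparsity in Maurey's argument is optimal, but this does not restrict other algorithms.

Two classical devices enter our lower bounds. One is hiding a point of a convex set from an oracle (Nemirovski and Yudin 1983, Brieden et al. 2001). The other is grouping Boolean variables into blocks (see, e.g., Chen et al. 2006).

### 1.2 Main Contribution

For inverse S-shaped weights, we show that the error attainable with exponent $k$ is of order $|U(B-k^{-1/2})|$.

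1. **An approximation scheme.** This error is attained by solving $\binom{d+k-1}{k}$ convex programs over $\mathcal X$ (Theorem 1).
2. **An unconditional matching lower bound.** Any method that accesses $\mathcal X$ by solving convex programs needs $(d/k)^{\Omega(k)}$ of them to attain a small constant multiple of this error (Theorem 2).
3. **A lower bound for all algorithms.** When $\mathcal X$ is the whole simplex, the problem is strongly NP-hard. The exponent $k$ is optimal up to a factor $k^{o(1)}$ under the Satisfiability Hypothesis (Theorem 3). For power utility, even the sign of $V^*$ is NP-hard to decide (Theorem 4).

The lower bounds are the main contribution. They hold for each fixed preference in our classes, including (1) with its published parameters. They rest on a market in which the investor likes a small fair gamble on one group of scenarios and dislikes it on another. The first group encodes a hard objective, and the second acts as a penalty that replaces portfolio constraints.

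Section 2 states the assumptions, Section 3 gives the algorithm, and Section 4 gives the lower bounds. Section 5 compares the features of CPT, and Section 6 concludes. All proofs are in Appendix A.

## 2 The CPT Model and Its Assumptions

Throughout, $\mathcal X$ is a nonempty closed convex subset of the simplex $\Delta_d=\{x\ge0:\sum_jx_j=1\}$. Subtracting $B$ from every entry of $R$ lets us take $B=0$. We fix the unit of return so that $|R_{ij}|\le1$. For $z\ge0$, write $u(z)=U(z)$ and $v(z)=-U(-z)$.

**Assumption 1.** The functions $u$ and $v$ are continuous, concave and strictly increasing on $[0,\infty)$, and vanish at $0$. There are $\Lambda>0$ and $\nu\in(0,1]$ such that
$$u(z)\le\Lambda v(z),\qquad v(hz)\le h^\nu v(z)\qquad\text{for all }h,z\in[0,1].$$

The power utility satisfies this with $\Lambda=1/\mu$ and $\nu=\alpha$. Both inequalities are automatic if the one-sided slopes at $0$ are finite, as for exponential and piecewise linear utilities. Concavity implies that $u$ and $v$ are subadditive and that $v(hz)\ge hv(z)$ for $h\in[0,1]$.

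**Assumption 2.** The functions $\omega_\pm$ are continuous on $[0,1]$, with $\omega_\pm(0)=0$ and $\omega_\pm(1)=1$. They have positive continuous derivatives on $(0,1)$, and $\int_0^1\omega_\pm'\ln\omega_\pm'<\infty$.

Both assumptions are in force from now on. Our lower bounds concern three classes of preferences.

**Definition 1.**

- *Class I (inverse S-shaped loss weights).* The derivative $\omega_-'$ is unbounded near $0$ and strictly increasing on some interval. The utility is arbitrary.
- *Class II (loss-averse power utility).* The utility is that in (1), with $0<\alpha<1$ and $\mu>1$. The weights are arbitrary.
- *Class III (bounded curvature, no distortion).* We have $\omega_\pm(p)=p$ and $\Lambda<1$, and $U$ is twice continuously differentiable on $[-1,0]$ with $U''>0$.

Set $\rho(k)=v(k^{-1/2})$ in classes I and II, and $\rho(k)=1/k$ in class III.

Class I contains the weights in (1) for $0.3\le\gamma,\delta<1$, and the inverse S-shaped weights of Tversky and Fox (1995) and Prelec (1998). Indeed, these are smooth on $(0,1)$ and their derivatives tend to infinity at both ends. The entropy integral is finite because the singularities are of power type, except for Prelec's function at $0$. There, finiteness reduces to $\int_0^\infty e^{-cs^\delta}ds<\infty$.

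We identify $y\in\mathbb R^N$ with a random variable on $N$ equally likely points. Let $Y$ take values in $[-1,1]$, with quantile function $q_Y$ and distribution function $F_Y$. Its CPT value has the two standard forms

$$V(Y)=\int_0^1\big[\omega_+'(1-p)\,u(q_Y(p)^+)-\omega_-'(p)\,v(q_Y(p)^-)\big]\,dp, \tag{3}$$

$$V(Y)=\int_0^1\omega_+(1-F_Y(z))\,dU(z)-\int_{-1}^0\omega_-(F_Y(z))\,dU(z), \tag{4}$$

where $z^\pm=\max(\pm z,0)$. Define a probability density $g$ and a constant $H$ by
$$g(p)=\frac{\omega_-'(p)+\Lambda\omega_+'(1-p)}{1+\Lambda},\qquad H=\int_0^1g\ln g<\infty .$$
Subadditivity and (3) give

$$|V(Y)-V(Y')|\le(1+\Lambda)\int_0^1g(p)\,v\big(|q_Y(p)-q_{Y'}(p)|\big)\,dp. \tag{5}$$

## 3 The Approximation Scheme

Let $\mathcal S_k$ be the set of averages of $k$ vertices of $\Delta_d$, with repetitions allowed. It has $\binom{d+k-1}k\le d^k$ elements, and at most $(2ed/k)^k$ if $k\le d$. Put $g_i=\int_{(i-1)/N}^{i/N}g$ and define the norm
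$$\|y\|_g=\sum_{i=1}^N g_{[i]}\,|y|_{[i]} .$$
This is the maximum of $\sum_ig_i|y_i|$ over all rearrangements of $y$.

**Lemma 1.** For $y,y'\in[-1,1]^N$, we have $|V(y)-V(y')|\le(1+\Lambda)\,v(\|y-y'\|_g)$. For $y\in\mathbb R^N$ and $h>0$, we have
$$\|y\|_g\le h\Big(H+\ln\frac1N\sum_{i=1}^Ne^{|y_i|/h}\Big).$$

A point $\hat x\in\mathcal S_k$ need not be feasible. We use it as the center of the convex subproblem

$$\min_{x\in\mathcal X}\ \|Rx-R\hat x\|_g . \tag{6}$$

In class III, with $K=\max_{[-1,0]}U''$, we use instead

$$\min_{x\in\mathcal X}\ -V(Rx)+\frac K{2N}\|Rx-R\hat x\|_2^2 . \tag{7}$$

> **Algorithm 1.** For every $\hat x\in\mathcal S_k$, solve the subproblem centered at $\hat x$. Return the solution with the largest CPT value.

**Theorem 1.** Algorithm 1 with subproblem (6) returns $x\in\mathcal X$ such that
$$V^*-V(Rx)\le(1+\Lambda)\sqrt{8(H+\ln2)}\;v(k^{-1/2}).$$
In class III, subproblem (7) is convex and gives $V^*-V(Rx)\le K/(2k)$.

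Neither bound depends on $N$ or $d$. If $\mathcal X$ is an explicit polytope, then (6) is a linear program of polynomial size, by duality for the assignment problem. If $U$ and $\omega_\pm$ are also computable in polynomial time, the running time is $d^k$ times a polynomial. Rounding changes only the constants in the error bounds.

**Remark 1.** For the published parameters in (1), $g$ is square integrable, so $\|y\|_g\le\|g\|_{L^2}\|y\|_2/\sqrt N$. The same proof then allows the Euclidean norm in (6), with error at most $(1+\Lambda)v(2\|g\|_{L^2}k^{-1/2})$. This subproblem is the first $x$-update of the ADMM of Cui et al. (2022), started at $y^0=R\hat x$ with zero multiplier. Restarting their method from every point of $\mathcal S_k$ and keeping the best iterate therefore has a global guarantee.

## 4 Lower Bounds

### 4.1 A Market That Rewards Variance

In this section and its proofs, $t=k^{-1/2}$. We write $G$ for a standard normal variable, and $W_1\le W_2$ for the Wasserstein distances between laws.

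**Definition 2.** Fix $A,T\ge1$ and $\kappa\in(0,1)$. For $\sigma,r\in[0,1]$, random variables $(\zeta,\xi)$ form a *$(\sigma,r)$-pair* if:

1. $|\zeta|\le T$, $\mathbb E\zeta=0$, and $W_2(\zeta,t\sigma G)\le Ar+\kappa t$;
2. $|\xi|\le2$, $\xi$ has a symmetric law, $\mathbb P(|\xi|\ge r/2)\ge3/16$, and $\xi=0$ if $r=0$.

Here $\sigma$ is the quantity we want the investor to maximize, and $r$ measures a constraint violation.

A *mixture* $Y(\zeta,\xi)$ selects one of finitely many groups with fixed rational probabilities, independently of $(\zeta,\xi)$. In each group it equals a fixed rational linear combination of $1,t,\zeta,\xi$. Suppose $\zeta_x$ and $\xi_x$ are affine in $x\in\Delta_d$ and are defined on $N_0$ equally likely points. Then $Y(\zeta_x,\xi_x)$ has the law of $Rx$ for a matrix $R$ with $O(N_0)$ rows.

**Lemma 2.** Fix a preference in class I, II or III, and numbers $\beta\in(0,1/2]$ and $A\ge1$. There is $\kappa\in(0,1)$ such that, for every $T\ge1$, there are a mixture $Y$ and a constant $c>0$ with the following property. For every $k\ge1$, there are a convex function $\Psi$ on $[0,1]$ and a number $\epsilon_0\ge c\rho(k)$ such that:

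(i) $\Psi(\sigma')-\Psi(\sigma)\ge8\epsilon_0$ whenever $\sigma'-\sigma\ge\beta$;

(ii) every $(\sigma,r)$-pair satisfies $|Y(\zeta,\xi)|\le1/2$ and
$$V(Y(\zeta,\xi))\le\Psi(\sigma)+\epsilon_0-c\,v(r)\mathbf 1_{\{r>t\}};$$

(iii) every $(\sigma,0)$-pair satisfies $V(Y(\zeta,\xi))\ge\Psi(\sigma)-\epsilon_0$.

To obtain nearly normal variables from few scenarios, we use bounded independence. The values of a uniformly random polynomial of degree less than $q$ over a finite field are uniform and $q$-wise independent (Joffe 1974).

**Lemma 3.** For every $\kappa>0$ there are integers $q\ge4$ and $k_0$ with the following property. Let $k\ge k_0$, and let $X_1,\dots,X_k\in[-1,1]$ be $q$-wise independent and identically distributed, with mean $0$ and variance $\sigma^2$. Then $W_2(t\sum_lX_l,\sigma G)\le\kappa$.

### 4.2 The Number of Convex Subproblems

**Definition 3 (Convex subproblem oracle).** The oracle for $\mathcal X$ receives any lower semicontinuous convex function $f:\Delta_d\to\mathbb R\cup\{+\infty\}$. It returns the minimizer of $f$ on $\mathcal X$ with the least Euclidean norm, or reports that $f\equiv+\infty$ on $\mathcal X$.

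An algorithm in this model knows $R$, $U$ and $\omega_\pm$. It may be adaptive and randomized, and its computation between calls is unlimited. The model includes the ADMM with exact $y$-updates, minorization-maximization, convex-concave and projected gradient methods, all with arbitrary restarts. Since $f$ may be infinite, it also includes branch-and-bound with convex node relaxations over $\mathcal X$. For a concave objective, one call suffices.

**Theorem 2.** For every preference in class I, II or III there are $c,C>0$ with the following property. For all integers $k\ge C$ and $d\ge Ck$, there is a matrix $R\in[-1,1]^{N\times d}$ with $N\le d^C$ such that any algorithm that, for every $\mathcal X$, returns a $c\rho(k)$-optimal portfolio with probability at least $1/2$ makes at least $(d/k)^{ck}$ oracle calls in the worst case.

Let $k_\epsilon=\min\{k:\rho(k)\le\epsilon\}$. We have $\rho(hk)\le h^{-\nu/2}\rho(k)$ for $h\ge1$, so changing $\epsilon$ by a constant factor changes $k_\epsilon$ by at most a constant factor. Theorems 1 and 2 therefore give the following.

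**Corollary 1.** In classes I, II and III, for small $\epsilon$ and $d\ge Ck_\epsilon$, the oracle complexity of finding an $\epsilon$-optimal portfolio is
$$(d/k_\epsilon)^{\Theta(k_\epsilon)}.$$
The constants depend only on the preference.

### 4.3 Long-Only Portfolios

We now take $\mathcal X=\Delta_d$, as in the experiments of Cui et al. (2022), and allow every algorithm.

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990) states that, for every $\iota>0$, satisfiability of 3-CNF formulas of length $\ell$ cannot be decided in time $2^{O(\ell^{1-\iota})}$. Its randomized version also excludes bounded-error algorithms. We do not use the stronger Exponential Time Hypothesis. See MIT Hardness Group et al. (2026) on its recent refutation and on SH as a replacement.

For a loopless multigraph with $n$ vertices and $m$ edges, and for $z\in[-1,1]^n$, put
$$\sigma(z)=\Big(\frac1m\sum_{\text{edges }\{i,i'\}}\frac{(z_i-z_{i'})^2}4\Big)^{1/2},\qquad\sigma^*=\max_z\sigma(z).$$
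By convexity the maximum is attained at a sign vector, so $(\sigma^*)^2$ is the fraction of edges in a maximum cut. The next fact combines the nearly linear PCP theorem of Dinur (2007) with the linear-size gap-preserving reductions to bounded-degree Max-Cut (Papadimitriou and Yannakakis 1991, Alimonti and Kann 2000).

**Fact 1.** There are constants $D$ and $\beta\in(0,1/2]$ and a polynomial-time algorithm with the following property. It maps a 3-CNF formula of length $\ell$ to a rational $\sigma_1\in[\beta,1]$ and a loopless multigraph with at most $\ell(\log\ell)^{O(1)}$ vertices and degrees in $[1,D]$. If the formula is satisfiable, then $\sigma^*\ge\sigma_1$. Otherwise $\sigma^*\le\sigma_1-\beta$.

Given such a graph and $k\le n$, split the vertices into $k$ nonempty blocks of size at most $\lceil n/k\rceil$. Create one asset $(j,\chi)$ for each block $j$ and each sign assignment $\chi$ to its vertices. Thus $d\le k2^{\lceil n/k\rceil}$. For a portfolio $x$, define
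$$\pi_j=\sum_\chi x_{j,\chi},\qquad r(x)=\Big(\sum_{j=1}^k(\pi_j-1/k)^2\Big)^{1/2},\qquad z_i(x)=\frac1{\pi_j}\sum_\chi x_{j,\chi}\chi_i\quad(i\text{ in block }j),$$
with $z_i(x)=0$ if $\pi_j=0$.

**Lemma 4.** Let $A=\sqrt{2D}$ and $\kappa\in(0,1)$. There are constants $T$ and $k_0$ such that, for $k_0\le k\le n$, one can construct random variables $\zeta_x,\xi_x$ on $n^{O(1)}$ equally likely points that are affine in $x$ and form a $(\sigma(z(x)),r(x))$-pair for every $x\in\Delta_d$. The construction takes time polynomial in $n$ and $d$.

**Theorem 3.** Fix a preference in class I, II or III, and let $L$ denote the bit length of $R$. There is $c>0$ such that the following hold for the problem of finding a $c\rho(k)$-optimal portfolio in $\Delta_d$, given $R$ and $k\le d$.

(a) The problem is NP-hard, even if each entry of $R$ has $O(\log d)$ bits. Hence (2) is strongly NP-hard, and no algorithm finds $\epsilon$-optimal portfolios in time polynomial in $L$ and $1/\epsilon$ unless P = NP.

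(b) Under SH, it cannot be solved in time $2^{k^C}L^{O(k^{1-\iota})}$ for any constants $C,\iota>0$.

(c) In classes I and II there is $s>0$, depending only on the preference, with the following property. Add to every entry of $R\in[-\frac12,\frac12]^{N\times d}$ an independent draw from a fixed, efficiently samplable, mean-zero law on $[-s,s]$. Under randomized SH, no algorithm with the running time in (b) solves the perturbed problem with probability at least $2/3$ for every $R$.

Part (c) is a lower bound in the spirit of smoothed analysis (Spielman and Teng 2004). The noise level does not shrink with $\epsilon$, $N$ or $d$, so the hardness does not depend on ties between scenarios.

The next theorem explains why we measure error additively. A riskless asset earning the reference return has value $0$, so the sign of $V^*$ decides whether the investor enters the market.

**Theorem 4.** Fix a preference in class I or II with power utility, and suppose that $U$ and $\omega_\pm$ are computable in polynomial time. Deciding whether $\max_{x\in\Delta_d}V(Rx)>0$ is NP-hard. If the riskless asset is available, no polynomial-time algorithm always attains an inverse-polynomial fraction of $V^*$ unless P = NP.

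## 5 The Cost of CPT's Features

Cui et al. (2022) study how the optimal portfolio changes when one feature of CPT is removed. Table 1 makes the same comparison for the computational cost.

**Table 1.** Order of the exponent $k_\epsilon$. The last column assumes loss aversion, $\Lambda<1$.

| Utility | Inverse S-shaped weights | No probability distortion |
|---|---|---|
| Power, $\alpha<1$ | $\epsilon^{-2/\alpha}$ | $\epsilon^{-2/\alpha}$ |
| Exponential | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| Piecewise linear | $\epsilon^{-2}$ | one convex program suffices |

For the published parameters, the exponent has order $\epsilon^{-25/11}\approx\epsilon^{-2.27}$. Removing either loss aversion or probability distortion leaves this order unchanged. Setting $\alpha=1$ lowers it only to $\epsilon^{-2}$, because inverse S-shaped weights by themselves make the value of a small fair gamble linear in its stake. With bounded curvature and no distortion, the gain from such a gamble is at most quadratic in its stake, and the exponent drops to $\epsilon^{-1}$.

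## 6 Conclusion

For the standard CPT models, the cost of global optimization is governed by how the investor values gambles of size $k^{-1/2}$. Solving one convex subproblem for each equally weighted basket of $k$ assets attains the optimal order of the exponent among methods built from convex subproblems. Under SH it is nearly optimal among all algorithms.

These are worst-case results, and the constants in our lower bounds are small. They are compatible with the good performance of local methods on many data sets, and Algorithm 1 is practical only for small $k$. It remains to identify properties of real markets that permit faster global guarantees. Utilities with $u(z)/v(z)\to\infty$ as $z\to0$ are also not covered here.

## A Proofs

### A.1 Proof of Lemma 1

By (5) and Jensen's inequality,
$$|V(y)-V(y')|\le(1+\Lambda)\,v\Big(\sum_ig_i\,|y_{[i]}-y'_{[i]}|\Big).$$
It remains to show that sorting both vectors does not increase $\|y-y'\|_g$. Permute them together so that $y$ is sorted. If $i<j$ and $y'_i>y'_j$, exchange these two entries of $y'$. The new difference vector is a convex combination of the old one and its $(i,j)$-transposition, so its norm is no larger. Finitely many exchanges sort $y'$.

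For the second claim, concavity of the logarithm gives, for any real $f_1,\dots,f_N$,
$$\sum_ig_if_i\le\sum_ig_i\ln(Ng_i)+\ln\frac1N\sum_ie^{f_i}.$$
The first sum on the right is at most $H$, by convexity of $z\ln z$. Let $f$ be the maximizing rearrangement of $|y|/h$. ∎

### A.2 Proof of Theorem 1

Let $x^*$ be optimal, and let $\hat x$ be the average of $k$ independent vertices drawn from the distribution $x^*$. Each coordinate of $R\hat x-Rx^*$ is an average of $k$ independent centered variables, each ranging over an interval of length at most $2$. Lemma 1, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\|R\hat x-Rx^*\|_g\le h\Big(H+\ln2+\frac1{2kh^2}\Big).$$
Optimizing over $h$ shows that some $\hat x\in\mathcal S_k$ has $\|R\hat x-Rx^*\|_g\le\sqrt{2(H+\ln2)/k}$. Since $x^*$ is feasible in (6), the solution $x$ for this center has $\|Rx-Rx^*\|_g\le\sqrt{8(H+\ln2)/k}$. The first claim follows from Lemma 1 and the concavity of $v$.

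In class III, $U(z)-Kz^2/2$ is concave on each side of $0$. It is concave on $[-1,1]$ because $u\le v$ implies $u'(0+)\le v'(0+)$. Since $V(y)=\frac1N\sum_iU(y_i)$, subproblem (7) is convex. Each coordinate of $R\hat x-Rx^*$ has variance at most $1/k$, so some center has $\|R\hat x-Rx^*\|_2^2\le N/k$. Comparing the solution of (7) for this center with $x^*$ gives $V(Rx)\ge V^*-K/(2k)$. ∎

### A.3 Proof of Lemma 2

**Classes I and II.** The mixture uses positive rational parameters $p_0,p_1,\theta,\lambda,\eta$, with $\lambda\le1/A$ and $\eta\le1/(16T)$. Put $\tau=\eta t$. Let $w=2\tau$ in class I and $w=0$ in class II.

| Group | Probability | Value of $Y(\zeta,\xi)$ |
|---|---|---|
| floor | $p_0$ | $-1/2$ |
| penalty | $\theta$ | $-w+\xi/8$ |
| filler (class I only) | $p_1-p_0-\theta$ | $-2\tau$ |
| reward | $\theta$ | $-\tau+\eta\lambda\zeta$ |
| ceiling | the remainder | $1/2$ |

In class I, take a compact interval $J\subset(0,1)$ on which $\omega_-'$ is strictly increasing, and let $p_1$ lie in its interior. Let $K_0$ bound $\omega_-'(p)$ and $\omega_+'(1-p)$ on $J$, and put
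$$M=\big(2(1+\Lambda)K_0+2\big)/\nu .$$
Choose $p_0<\min J$ with $\omega_-'(p_0)>M$. Then choose $\theta$ so that $\omega_-'\ge M$ on $[p_0,p_0+2\theta]$ and $[p_1-\theta,p_1+\theta]\subset J$. Put $I=[p_0,p_1+\theta]$.

In class II, we have $\int_0^1(\mu\omega_-'(p)-\omega_+'(1-p))\,dp=\mu-1>0$. Hence there are a compact interval $J\subset(0,1)$ and positive constants with $K_+<\mu K_-$ such that $\omega_-'(p)\ge K_-$ and $\omega_+'(1-p)\le K_+$ on $J$. Let $p_0=p_1$ lie in the interior of $J$. In this class $\theta$ is chosen after $\lambda$, and is always small enough that $I=[p_0,p_0+2\theta]\subset J$.

In both classes, the groups other than the floor and ceiling take values in $(-1/2,1/2)$. They therefore occupy the quantile levels in $I$. The constants $c_1,C_1,c_2$ below do not depend on $\lambda,\eta,T,k$. In class II they also do not depend on $\theta$.

Let $\bar G$ be $G$ clipped to $[-1/\lambda,1/\lambda]$, and let $\bar q$ be its quantile function. Define
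$$\kappa=e^{-1/(2\lambda^2)},\qquad\Psi(\sigma)=V\big(Y(t\sigma\bar G,0)\big).$$
The normal tail bound gives $\mathbb E|G-\bar G|\le\kappa$.

*Step 1: the reward.* We show that

$$\Psi(\sigma')-\Psi(\sigma)\ge c_1\theta\lambda^2v(\tau)\qquad\text{if }\sigma'-\sigma\ge\beta. \tag{8}$$

In $Y(t\sigma\bar G,0)$ the reward group lies in $[-2\tau,0]$, so it occupies the levels $[p_1,p_1+\theta]$. By (3),
$$\Psi(\sigma)=\text{const}-\theta\int_0^1\omega_-'(p_1+\theta p)\,v\big(\tau(1-\lambda\sigma\bar q(p))\big)\,dp .$$
Thus $\Psi$ is convex. It is therefore enough to bound $\Psi(\sigma)-\Psi(0)$ for $\sigma\ge\beta$.

In class I, Assumption 1 implies $\tau v'(\tau)\ge\nu v(\tau)$ for the right derivative. Since $\bar q(1-p)=-\bar q(p)$,
$$\int_0^1\omega_-'(p_1+\theta p)\bar q(p)\,dp=\int_{1/2}^1\big[\omega_-'(p_1+\theta p)-\omega_-'(p_1+\theta(1-p))\big]\bar q(p)\,dp\ge c_0,$$
where $c_0>0$ is the value of the integral at $\lambda=1$. The tangent inequality for $v$ at $\tau$ gives $\Psi(\sigma)-\Psi(0)\ge c_0\nu\beta\theta\lambda v(\tau)$. This proves (8), because $\lambda\le1$.

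In class II, Taylor's theorem gives $(1-z)^\alpha\le1-\alpha z-\alpha(1-\alpha)z^2/8$ for $|z|\le1$. We also have $\mathbb E\bar G=0$, $\mathbb E|\bar G|\le1$ and $\mathbb E\bar G^2\ge1/2$. Hence
$$\Psi(\sigma)-\Psi(0)\ge\theta v(\tau)\lambda\sigma\Big[\frac{K_-\alpha(1-\alpha)\lambda\sigma}{16}-\big(\max_I\omega_-'-\min_I\omega_-'\big)\Big].$$
Given $\lambda$, choose $\theta$ so that the oscillation of $\omega_-'$ on $I$ is at most $K_-\alpha(1-\alpha)\lambda\beta/32$. This proves (8).

*Step 2: the approximation error.* We show that every $(\sigma,r)$-pair satisfies

$$|V(Y(\zeta,0))-\Psi(\sigma)|\le C_1\theta\big[v(\eta r)+2\kappa^\nu v(\tau)\big]. \tag{9}$$

The quantile functions of $Y(\zeta,0)$ and $Y(t\sigma\bar G,0)$ agree outside $I$. Their $L^1$ distance is the $W_1$ distance of the two mixtures, which is at most
$$\theta\eta\lambda\,W_1(\zeta,t\sigma\bar G)\le\theta\eta\lambda(Ar+2\kappa t)\le\theta(\eta r+2\kappa\tau).$$
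Apply (5) and Jensen's inequality on $I$, and use $\theta\le|I|$. The left side of (9) is then at most
$$(1+\Lambda)\,|I|\,\big(\max_Ig\big)\,v(\eta r+2\kappa\tau).$$
In class I, $I$ and $\theta$ are already fixed. In class II, $|I|=2\theta$ and $I\subset J$. Subadditivity and Assumption 1 give (9).

*Step 3: the penalty.* We show that

$$V(Y(\zeta,\xi))-V(Y(\zeta,0))\le-c_2\theta\,v(r)\mathbf 1_{\{r\ge32\tau\}}. \tag{10}$$

Let $Z=|\xi|/8$. By symmetry, switching on $\xi$ raises the distribution function at $-w-z$ by $\frac\theta2\mathbb P(Z>z)$ and lowers it at $-w+z$ by the same amount. This holds for all but countably many $z>0$. Only arguments in $(-1/2,1/2)$ are affected.

In class I, both distribution functions take values in $[p_0,p_0+2\theta]$ on $(-1/2,-w)$. They take values in $[p_1-\theta,p_1+\theta]$ on $(-w,1/2)$. By (4), the left side of (10) is at most
$$\frac\theta2\,\mathbb E\Big[K_0\big(U(Z-w)-U(-w)\big)-M\big(v(w+Z)-v(w)\big)\Big].$$
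Define the increasing function $\phi(z)=\frac z{w+z}\,v(w+z)$. Assumption 1 and the inequality $1-h^\nu\ge\nu(1-h)$ give
$$v(w+Z)-v(w)\ge\nu\phi(Z).$$
If $Z\le w$, concavity gives $U(Z-w)-U(-w)\le(Z/w)v(w)\le2\phi(Z)$. If $Z>w$, then
$$U(Z-w)-U(-w)\le(1+\Lambda)v(w+Z)\le2(1+\Lambda)\phi(Z).$$
By the choice of $M$, the left side of (10) is at most
$$-\theta\,\mathbb E\phi(Z)\le-\tfrac{3}{16}\theta\,\phi(r/16)\le0.$$
If $r\ge32\tau$, then $r/16\ge w$, and so $\phi(r/16)\ge v(r)/32$. This proves (10).

In class II, both distribution functions take values in $I\subset J$ on $(-1/2,1/2)$. By (4), the left side of (10) is at most
$$\frac\theta2\,\mathbb E\big[K_+u(Z)-K_-v(Z)\big]=-\frac\theta2\Big(K_--\frac{K_+}\mu\Big)\mathbb Ev(Z).$$
Since $\mathbb Ev(Z)\ge\frac3{16}v(r/16)\ge\frac3{256}v(r)$, we again obtain (10).

*Step 4: the parameters.* As $\lambda\to0$, we have $\kappa^\nu/\lambda^2\to0$. Choose $\lambda$ with $24C_1\kappa^\nu\le c_1\lambda^2$. This fixes $\kappa$, and $\theta$ in class II, independently of $T$. Next choose $\eta\le\min\{1/(16T),\kappa/32\}$ with $C_1\eta^\nu\le c_2/2$. Put
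$$\epsilon_0=3C_1\theta\kappa^\nu v(\tau)\ge3C_1\theta\kappa^\nu\eta\,v(t).$$
Then (8) gives (i), and (9) gives (iii).

For (ii), suppose first that $r\le\kappa t$. Then $v(\eta r)\le\kappa^\nu v(\tau)$, so (9) and (10) give $V(Y(\zeta,\xi))\le\Psi(\sigma)+\epsilon_0$. If $r>\kappa t$, then $r\ge32\tau$ and $C_1v(\eta r)\le c_2v(r)/2$. In that case
$$V(Y(\zeta,\xi))\le\Psi(\sigma)+\epsilon_0-c_2\theta v(r)/2 .$$
This proves (ii).

**Class III.** Use two groups of probability $1/2$, with values $\xi/8$ and $-1/4+\eta\zeta$. The first contributes $0$ to $V$ if $r=0$. In general, with $Z=|\xi|/8$, it contributes
$$\tfrac14\mathbb E[u(Z)-v(Z)]\le-c_2v(r),\qquad c_2=3(1-\Lambda)/1024 .$$

Put $\kappa=\beta^2/56$ and $K_1=U''(-1/4)/2$. Choose a rational $\eta\le1/(4T)$ so small that $|U''/2-K_1|\le\kappa K_1$ within distance $\eta T$ of $-1/4$. Since $\mathbb E\zeta=0$,
$$\big|\mathbb EU(-\tfrac14+\eta\zeta)-U(-\tfrac14)-K_1\eta^2\mathbb E\zeta^2\big|\le\kappa K_1\eta^2\mathbb E\zeta^2 .$$
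The bound on $W_2$ gives
$$|\mathbb E\zeta^2-t^2\sigma^2|\le(Ar+\kappa t)(Ar+3t)\le3\kappa t^2+5A^2r .$$
Define
$$\Psi(\sigma)=\tfrac12\big(U(-\tfrac14)+K_1\eta^2t^2\sigma^2\big),\qquad\epsilon_0=\tfrac72K_1\eta^2\kappa t^2 .$$
The contribution of the second group differs from $\Psi(\sigma)$ by at most $\epsilon_0+5K_1A^2\eta^2r$. Since $v(r)\ge v(1)r$, the last term is at most $c_2v(r)/2$ if $\eta$ is small enough. This proves (ii) and (iii). Finally, (i) follows from $\frac12K_1\eta^2t^2\beta^2=8\epsilon_0$. ∎

### A.4 Proof of Lemma 3

Otherwise there is a sequence of counterexamples along which $q$ and $k$ tend to infinity. Pass to a subsequence on which $\sigma$ converges to some $\sigma_\infty$.

Fix $j$ and expand the $j$th moment of $t\sum_lX_l$. Once $q\ge j$, every term factors as it would for independent variables. Terms in which some index occurs exactly once vanish. Terms with fewer than $j/2$ distinct indices contribute $O_j(k^{-1/2})$ in total. The remaining terms are pairings, and their sum tends to $\sigma_\infty^j\mathbb EG^j$.

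By the method of moments, the laws converge weakly to that of $\sigma_\infty G$. The second moments also converge, so the convergence holds in $W_2$. Since $W_2(\sigma G,\sigma_\infty G)\to0$, this is a contradiction. ∎

### A.5 Proof of Theorem 2

Apply Lemma 2 with $\beta=1/2$ and $A=T=1$, and Lemma 3 with the resulting $\kappa$. Put $C_0=5\kappa^{-2}2^{4/\kappa^2}$, and assume $k\ge k_0$ and $d\ge C_0^2k$.

Let $s_1,\dots,s_d$ be $q$-wise independent uniform signs on $O(d^q)$ equally likely points. Put $\zeta_x=\sum_jx_js_j$, and let $R$ realize $Y(\zeta_x,0)$. For a $k$-element set $S$ of assets, with indicator vector $\mathbf 1_S$, define
$$\mathcal X_0=\{x\in\Delta_d:\|x\|_2\le\kappa t\},\qquad x^S=\frac12\Big(\frac{\mathbf 1_S}k+\frac{\mathbf 1}d\Big),\qquad\mathcal X_S=\operatorname{conv}\big(\mathcal X_0\cup\{x^S\}\big).$$

Since $\mathbb E\zeta_x^2=\|x\|_2^2$, every $x\in\mathcal X_0$ gives a $(0,0)$-pair. By Lemma 3,
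$$W_2(\zeta_{x^S},tG/2)\le\kappa t/2+d^{-1/2}/2\le\kappa t,$$
so $x^S$ gives a $(1/2,0)$-pair. Lemma 2 yields $V(Rx^S)\ge V(Rx)+6\epsilon_0$ for every $x\in\mathcal X_0$. Thus an $\epsilon_0$-optimal portfolio for $\mathcal X_S$ must lie in $\mathcal X_S\setminus\mathcal X_0$.

Choose $S$ uniformly at random. We claim that every convex set $\mathcal C\subset\Delta_d$ disjoint from $\mathcal X_0$ satisfies

$$\mathbb P(\mathcal C\cap\mathcal X_S\ne\emptyset)\le(k/d)^{\kappa^2k/8}. \tag{11}$$

We may assume that $\mathcal C$ is nonempty. Separate the two sets within the hyperplane $\sum_jx_j=1$. This gives a vector $y$ whose entries are not all equal and a number $h$, with $y^Tx\le h$ on $\mathcal X_0$ and $y^Tx\ge h$ on $\mathcal C$. The point $\mathbf 1/d$ is interior to $\mathcal X_0$ in this hyperplane, so $y^T\mathbf 1/d<h$.

Let $S_0$ index the $m=\lceil4k/\kappa^2\rceil$ largest entries of $y$. Suppose that $|S\cap S_0|\le\kappa^2k/4$. The portfolio
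$$x'=\frac{\mathbf 1_{S\cap S_0}}k+\Big(1-\frac{|S\cap S_0|}k\Big)\frac{\mathbf 1_{S_0}}m$$
has norm at most $\kappa t/2+\kappa t/2$, so it lies in $\mathcal X_0$. It is obtained from $\mathbf 1_S/k$ by moving weight to entries of $y$ that are at least as large. Hence $y^T\mathbf 1_S/k\le y^Tx'\le h$, and so $y^Tx^S<h$. Every point of $\mathcal X_S\setminus\mathcal X_0$ then satisfies $y^Tx<h$, so $\mathcal X_S$ misses $\mathcal C$. A union bound gives
$$\mathbb P\big(|S\cap S_0|>\kappa^2k/4\big)\le2^k(m/d)^{\kappa^2k/4}\le(C_0k/d)^{\kappa^2k/4}\le(k/d)^{\kappa^2k/8},$$
which proves (11).

Consider an algorithm that makes at most $Q$ calls. Fix its random choices and run it on $\mathcal X_0$. To a query $f$ with answer $x_0$, associate the set
$$\{x:f(x)<f(x_0)\}\cup\{x:f(x)\le f(x_0),\ \|x\|_2<\|x_0\|_2\}.$$
To a query reported infeasible, associate $\{x:f(x)<\infty\}$. To the output $\bar x$, associate $\{\bar x\}\cap(\Delta_d\setminus\mathcal X_0)$.

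These at most $Q+1$ sets are convex, disjoint from $\mathcal X_0$, and independent of $S$. If $\mathcal X_S$ misses all of them, the run on $\mathcal X_S$ receives the same answers. Its output is then either infeasible or in $\mathcal X_0$, so the run fails.

Now average over the random choices of the algorithm. By (11), its success probability on some $\mathcal X_S$ is at most $(Q+1)(k/d)^{\kappa^2k/8}$. Therefore $Q+1\ge\frac12(d/k)^{\kappa^2k/8}$, which gives the theorem. ∎

### A.6 Proof of Lemma 4

Take $q$ and $k_0\ge3/\kappa$ from Lemma 3 with accuracy $\kappa/3$, and put $T=\lceil108D^2/\kappa^2\rceil$. Let $\mathbb F$ be a field of characteristic two with $km\le|\mathbb F|<2km$. The sample space consists of all pairs of polynomials over $\mathbb F$ of degree less than $q$, so it has $n^{O(1)}$ points. Evaluate both polynomials at $k$ fixed distinct elements.

A fixed bit of each value of the first polynomial gives signs $s_1,\dots,s_k$. They are uniform and $q$-wise independent. Their joint law is symmetric, because adding a suitable constant to the polynomial flips all of them.

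The values of the second polynomial give edges $e_l=(i_l,i_l')$, each with a fixed orientation. For this purpose, assign $\lfloor|\mathbb F|/m\rfloor$ field elements to each edge. The remaining elements have total probability less than $1/k$ and select no edge. The corresponding terms below are zero.

Let $L_j$ count the endpoints of $e_1,\dots,e_k$ in block $j$. A block has at most $2n/k$ vertices, and $m\ge n/2$. With pairwise independence, this gives
$$\mathbb EL_j\le4D,\qquad\mathbb EL_j^2\le2\,\mathbb EL_j+(\mathbb EL_j)^2\le24D^2 .$$
Write $z=z(x)$ and $r=r(x)$. For $i$ in block $j$, put $\tilde z_i=\pi_jz_i\mathbf 1_{\{L_j\le T\}}$, which is linear in $x$. Define
$$\zeta_x=\frac12\sum_{l=1}^ks_l(\tilde z_{i_l}-\tilde z_{i_l'}),\qquad\xi_x=\sum_{j=1}^k(\pi_j-1/k)s_j .$$

We have $r\le1$ and $|\xi_x|\le2$. The variable $\xi_x$ is symmetric, with $\mathbb E\xi_x^2=r^2$ and $\mathbb E\xi_x^4\le3r^4$. The Paley–Zygmund inequality gives $\mathbb P(|\xi_x|\ge r/2)\ge3/16$. This is condition 2 of Definition 2.

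For condition 1, we have $\mathbb E\zeta_x=0$ and $|\zeta_x|\le\frac12\sum_j\pi_jL_j\mathbf 1_{\{L_j\le T\}}\le T$. We compare $\zeta_x$ with
$$\zeta^0=\frac1k\sum_lX_l,\qquad X_l=s_l(z_{i_l}-z_{i_l'})/2 .$$
For $i$ in block $j$,
$$(\tilde z_i-z_i/k)^2\le(\pi_j-1/k)^2+k^{-2}\mathbf 1_{\{L_j>T\}}.$$
The signs are pairwise independent and independent of the edges, so cross terms vanish. Hence
$$\mathbb E(\zeta_x-\zeta^0)^2\le\frac12\sum_j\mathbb E\Big[L_j\big((\pi_j-1/k)^2+k^{-2}\mathbf 1_{\{L_j>T\}}\big)\Big]\le2Dr^2+\frac{12D^2t^2}T .$$
It follows that $W_2(\zeta_x,\zeta^0)\le Ar+\kappa t/3$.

The variables $X_l$ satisfy the hypotheses of Lemma 3, and their standard deviation is within $1/k\le\kappa/3$ of $\sigma(z)$. Thus $W_2(\zeta^0,t\sigma(z)G)\le2\kappa t/3$. The triangle inequality completes the proof. ∎

### A.7 Proof of Theorem 3

Take $D$ and $\beta$ from Fact 1, and put $A=\sqrt{2D}$. Obtain $\kappa$ from Lemma 2, then $T$ and $k_0$ from Lemma 4, and then the mixture $Y$ and the constant $c$ from Lemma 2. We prove the theorem with tolerance $c\rho(k)/2$. Graphs of bounded size are solved directly, so we may assume that $n$ is large.

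Let $k\in[k_0,n]$ be a perfect square, and let $R$ realize $Y(\zeta_x,\xi_x)$. Its entries lie in $[-1/2,1/2]$ and are rationals with $O(\log k)$ bits. It has $n^{O(1)}$ rows.

Take a sign vector attaining $\sigma^*$, and let $x^\circ$ put weight $1/k$ on its restriction to each block. This portfolio gives a $(\sigma^*,0)$-pair. By Lemma 2, every $x$ with $\sigma(z(x))\le\sigma^*-\beta$ satisfies

$$V(Rx^\circ)-V(Rx)\ge6\epsilon_0+c\,v(r(x))\mathbf 1_{\{r(x)>t\}}. \tag{12}$$

Thus a portfolio $x$ within the tolerance has $\sigma^*-\beta<\sigma(z(x))\le\sigma^*$. The formula is therefore satisfiable exactly when $\sigma(z(x))>\sigma_1-\beta$. After squaring, this test uses only rational arithmetic.

(a) Let $k$ be the largest square not exceeding $n$. Then $d=\Theta(n)$ and the reduction takes polynomial time. Since $\rho(k)=\Omega(1/k)$, the tolerance is at least inverse polynomial.

(b) We may assume $C\ge1$ and $\iota<1$. Put $h=1/(2C+2)$, and take a square $k\in[n^h,4n^h]$. Then $\log L=O(n/k)$. Constructing $R$, running the supposed algorithm and testing its output take time
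$$2^{O(k^C+nk^{-\iota})}=2^{O(n^{1-h\iota})}.$$
Since $n\le\ell(\log\ell)^{O(1)}$, this contradicts SH.

(c) Use the same $k$. Repeat all rows equally often so that $N\ge e^{2\sqrt k}(k+1)\ln d$. This leaves the objective unchanged, and we still have $\log L=O(n/k)$. Let $\Gamma$ be the noise matrix, with $s\le1/2$.

Fix $\hat x\in\mathcal S_k$, and note that $\|\hat x\|_2\ge t$. The $N$ variables
$$\exp\big(|(\Gamma\hat x)_i|/(s\|\hat x\|_2)\big)$$
are independent and lie in $[1,e^{\sqrt k}]$. By Hoeffding's lemma, each has mean at most $2\sqrt e<4$. By Hoeffding's inequality, their average exceeds $5$ with probability at most $\exp(-2Ne^{-2\sqrt k})\le d^{-k-1}$.

A union bound and Lemma 1 show that, with probability at least $1-1/d$,
$$\|\Gamma\hat x\|_g\le C_2s\|\hat x\|_2\quad\text{for all }\hat x\in\mathcal S_k,\qquad C_2=H+\ln5 .$$
Condition on this event. For any $x\in\Delta_d$, sample $\hat x$ from $x$ as in A.2. Then $\mathbb E\hat x=x$ and $\mathbb E\|\hat x\|_2^2\le\|x\|_2^2+t^2$. Also $\|x\|_2\le\|\pi\|_2\le t+r(x)$. By convexity of the norm,
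$$\|\Gamma x\|_g\le\mathbb E\|\Gamma\hat x\|_g\le C_2s\,(2t+r(x)).$$

Choose $s$ so that $C_2s\le1$ and $(1+\Lambda)(C_2s)^\nu\le c$. By Lemma 1 and Assumption 1, the noise changes the value of $x$ by at most $c\,(2v(t)+v(r(x)))$. In particular, it changes the value of $x^\circ$ by at most $2c\,v(t)$.

The right side of (12) is at least $c\,(5v(t)+v(r(x)))$, so a gap of $c\,v(t)$ survives. The same test now accepts a satisfiable formula with probability at least $2/3-1/d$, and it never accepts an unsatisfiable one. The time bound in (b) contradicts randomized SH. ∎

### A.8 Proof of Theorem 4

Use the instance from Theorem 3(a). Since $\Psi$ is convex and $\Psi(\sigma_1)>\Psi(\sigma_1-\beta)$, it is increasing on $[\sigma_1,1]$. Lemma 2 therefore gives $V^*\ge\Psi(\sigma_1)-\epsilon_0$ for a satisfiable formula, and $V^*\le\Psi(\sigma_1)-7\epsilon_0$ otherwise.

Here $\epsilon_0$ is a constant multiple of $k^{-\alpha/2}$. By (4), $\Psi(\sigma_1)$ is a difference of integrals of explicit bounded monotone functions against $dU$. Riemann–Stieltjes sums compute it to any inverse-polynomial accuracy in polynomial time.

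Lowering the floor return or raising the ceiling return changes no ranks, so it adds the same amount to the value of every portfolio. The power functions $u$ and $v$ are unbounded. We can therefore add $4\epsilon_0-\Psi(\sigma_1)$, up to an error of $\epsilon_0$, using rational returns bounded by a constant. The new optimum is at least $2\epsilon_0$ in the satisfiable case and at most $-2\epsilon_0$ otherwise.

Dividing the matrix by a constant returns its entries to $[-1,1]$. By homogeneity, this multiplies every value by a positive constant. This proves the first claim.

Finally, add a zero column. By homogeneity, the optimum becomes the positive part of the previous optimum. It is thus $0$ in the unsatisfiable case and at least inverse polynomial in the satisfiable case. Evaluating a portfolio that attains an inverse-polynomial fraction of the optimum would distinguish the two cases in polynomial time. ∎
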